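# Community Detection for Convergent Gossip Dynamics: How Many Opinions Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**— Agents in two communities of equal size meet in pairs, with probability $w_s$ within a community and $w_d$ across. Put $\lambda=(w_s-w_d)/(w_s+w_d)$. We ask when opinions reveal the communities if stubborn agents are absent or have the same opinion distribution in both. We consider all pairwise update rules on $m$ opinions under which an agent forgets its initial opinion.

Without stubborn agents, some such rule has a mean-field equilibrium that separates the communities if and only if $(m-1)|\lambda|>1$. The supremum of the separation is the largest root of $u=\tanh((m-1)\operatorname{artanh}(|\lambda|u))$. For rules whose mean-field dynamics converges, this root asymptotically bounds the overlap of every estimator based on one stationary snapshot. At or below the threshold, no bounded number of snapshots beats guessing.

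We construct convergent rules, tuned to $\lambda$, that approach the bound with $m$ opinions if $w_s<w_d$ and with $m+1$ opinions if $w_s>w_d$. On the complete two-block network without stubborn agents, they need $O(n\log n)$ expected steps from any initial state. These stationary results also hold over stochastic block models of growing degree.

## I. INTRODUCTION

Opinions are often easier to observe than the contacts that produced them. Xing, He, Fang, and Johansson [1] showed that two communities can be recovered from one trajectory of gossip averaging with stubborn agents. They also located the source of the signal: the communities have different stationary means exactly when their stubborn agents have different mean opinions. Later work added sample-complexity bounds [2] and almost exact recovery over stochastic block models (SBMs) [3]. These results concern linear averaging, and [1] leaves general update rules open.

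Under a nonlinear rule, communities can disagree without help from stubborn agents. This has been studied one rule at a time, for example for majority rule [4] and the 2-choices dynamics [5]. Shimizu and Shiraga [6] found the thresholds $w_d/w_s=\sqrt5-2$ and $1/7$ for best-of-two and best-of-three voting. The gossip protocols of [7], [8] detect much weaker communities, and run quickly on sparser graphs than ours, but their agents store real numbers.

Here we optimize over the update rule itself. Among rules that converge, what can be detected is governed by the number of opinions. The paper makes three contributions.

1. We characterize, up to boundary cases, the mean-field equilibria of all pairwise $m$-opinion rules that forget initial opinions. This gives the exact threshold and the optimal separation (Theorem 1).

2. For convergent rules and uninformative stubborn agents, we derive limits on all estimators that observe stationary snapshots (Theorem 2).

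3. We construct convergent rules that approach these limits, using one extra opinion when $w_s>w_d$ (Theorem 3). The least sufficient number of opinions is thus found exactly for $w_s<w_d$, and to within one for $w_s>w_d$.

Several ideas are borrowed. The cut argument in Theorem 1(i) is that of Hellman and Cover [9] for hypothesis testing with finite memory; a related sensitivity bound for kinetic schemes appears in [10]. The contraction in Theorem 1(iii) is a form of Birkhoff's inequality [11]. In [9] the two hypotheses are given. Here they are the opinion distributions generated by the agents themselves, and this feedback creates the threshold. We also use composite Lyapunov functions [12]. Escape from saddle points in $O(n\log n)$ steps was studied for related processes in [13]; we prove the version we need.

**Notation and definition.** Probability vectors are rows. We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{TV}$ for total variation distance, and $\mathrm{KL}$ for relative entropy. For probability vectors $p,p'$ with the same support, sort the numbers $\log(p(a)/p'(a))$ over that support. Their range is denoted by $d(p,p')$, and the largest difference between consecutive ones by $\operatorname{gap}(p,p')$. Both are zero for a one-point support. Constants $c,C>0$ may change from line to line and never depend on $n$.

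Section II sets up the model, Section III states the results, and Section IV evaluates them in an example. Section V concludes. The proofs are in the Appendix.

## II. PROBLEM FORMULATION

There are $n$ agents in two communities $\mathcal V_1,\mathcal V_2$ of size $n/2$, with labels $\mathcal C(i)=+1$ and $-1$ respectively. Each community has $N$ regular agents, and its other agents are stubborn. Agent $i$ holds an opinion $x_i(t)$ in a set $S$ of size $m\ge2$.

Let $W=[w_{ij}]$ be symmetric and nonnegative, with zero diagonal and total sum one. An *update rule* is any Markov kernel on $S\times S$ that does not depend on $n$. At each step an ordered pair $(i,j)$ is chosen with probability $w_{ij}$, and the kernel is applied to $(x_i,x_j)$. We call $i$ the initiator. Stubborn agents ignore the update.

For $a\ne a'$, let $Q^b(a,a')$ be the probability that an initiator moves from $a$ to $a'$ on meeting opinion $b$, plus the same probability for a responder. Choose the diagonal so that $Q^b$ is a Markov generator, and put $Q(r)=\sum_b r(b)Q^b$.

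**Assumption 1.** Every $Q^b$ has exactly one closed communicating class.

**Remark 1.** The assumption says that an agent who keeps hearing one opinion forgets where it started. It holds for the voter model and for every rule in which agents occasionally adopt a uniformly random opinion. Some such condition is needed, since the rule that does nothing preserves any initial difference.

Fix $0<|\lambda|<1$, a stubborn fraction $\varepsilon\in[0,1)$, and stubborn opinion distributions $\sigma_1,\sigma_2$. When $\varepsilon=0$ we take $\sigma_1=\sigma_2$. Put $\bar w_{ij}=(1+\lambda\,\mathcal C(i)\mathcal C(j))/n^2$. A network has *error at most $\theta$* if both of the following hold:

- $|\sum_{i\in A,j\in B}(w_{ij}-\bar w_{ij})|\le\theta$ for all sets $A,B$ of agents.
- For all $k$ and $b$, the fraction of $\mathcal V_k$ that is stubborn with opinion $b$ is within $\theta$ of $\varepsilon\sigma_k(b)$.

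The *block network* of [1] has $w_{ij}\propto\bar w_{ij}$ for $i\ne j$, and meets the first condition with $\theta=O(1/n)$. The normalized adjacency matrix of an SBM with edge probabilities proportional to $\bar w_{ij}$ and mean degree $\bar d\ge1$ meets it with $\theta=O(\bar d^{-1/2})$, with high probability. This follows from Bernstein's inequality and a union bound over $A,B$.

The *profile* is $p=(p_1,p_2)$, where $p_k$ is the opinion distribution of the regular agents in $\mathcal V_k$. Its mean-field equation, written $\dot p=F(p)$ with flow $\varphi_s$, is
$$\dot p_k=p_kQ(r_k),\qquad r_k=\tfrac{1+\lambda}2\mu_k+\tfrac{1-\lambda}2\mu_{3-k},\qquad \mu_k=(1-\varepsilon)p_k+\varepsilon\sigma_k. \tag{1}$$
Indeed, let $f(t)$ count the opinions in any set of regular agents of $\mathcal V_k$, divided by $N$. Its increments are $O(1/n)$, and summing over pairs gives
$$\mathbb E\{f(t+1)-f(t)\mid\text{past}\}=\tfrac1n\big(f(t)Q(r_k(t))+O(\theta)\big). \tag{2}$$
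A rule is *convergent*, for the given parameters, if every solution of (1) converges. Individual opinions may still fluctuate forever.

A *snapshot* lists the opinions of the regular agents at one time. Their names are shuffled once, uniformly at random, so that names carry no information. The *overlap* of an estimate $\hat{\mathcal C}$ with values $\pm1$ is
$$\operatorname{ov}=\frac1{2N}\Big|\sum_{i\text{ regular}}\mathcal C(i)\hat{\mathcal C}(i)\Big|.$$
The accuracy on regular agents, in the sense of [1], is $(1+\operatorname{ov})/2$.

**Problem.** Suppose $\sigma_1=\sigma_2$. Over all convergent $m$-opinion rules satisfying Assumption 1, and all estimators, find the largest overlap obtainable from a stationary snapshot.

## III. MAIN RESULTS

### A. Model Analysis

Define
$$\Lambda(h)=\operatorname{artanh}(|\lambda|\tanh h),\qquad\text{so that}\qquad \Lambda'(h)=\frac{|\lambda|}{1+(1-\lambda^2)\sinh^2h}.$$
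The function $\Lambda$ is odd, bounded, increasing, and strictly concave on $[0,\infty)$. Let $h_q$ be the largest root of $h=q\Lambda(h)$, and put $u_q=u_q(\lambda)=\tanh h_q$. Then
$$u_q>0\iff q|\lambda|>1 .$$
In that case $q\Lambda(h)>h$ on $(0,h_q)$, and $q\Lambda'(h_q)<1$. This is the fixed-point equation of the Ising model on the $q$-ary tree.

**Theorem 1 (Equilibria).**

(i) Under Assumption 1, at every equilibrium of (1) the vectors $p_1,p_2$ have the same support, and
$$\operatorname{gap}(p_1,p_2)\le d(r_1,r_2). \tag{3}$$

(ii) If $p_1,p_2$ are positive and (3) is strict, then $p$ is an equilibrium of some rule satisfying Assumption 1.

(iii) Under Assumption 1, if $\sigma_1=\sigma_2$, then every equilibrium has $\mathrm{TV}(p_1,p_2)\le u_{m-1}$. For $\varepsilon=0$, the supremum over such rules and their equilibria equals $u_{m-1}$.

When $(m-1)|\lambda|\le1$, the lesson of [1] therefore holds for all these rules: a difference between the communities at equilibrium must come from the stubborn agents. Above the threshold this is no longer true.

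**Remark 2.** Parts (i) and (ii) do not use the equal sizes. Take arbitrary sizes, no stubborn agents, and $r_k=P_{k1}p_1+P_{k2}p_2$, where $P_{kl}>0$ is the probability that a partner of an agent in $\mathcal V_k$ lies in $\mathcal V_l$. Put
$$g(x)=\log\frac{P_{11}e^x+P_{12}}{P_{21}e^x+P_{22}},\qquad \kappa=\sup_{x\ne0}\frac{|g(x)|}{|x|}.$$
The log-ratios of $p_1$ to $p_2$ straddle zero, so $d(r_1,r_2)\le\kappa\,d(p_1,p_2)$. Hence (3) forces $p_1=p_2$ if $(m-1)\kappa<1$. If $(m-1)\kappa>1$, choose $x$ with $(m-1)|g(x)|>|x|$ and space the log-ratios equally between $-\delta x$ and $x$. For small $\delta>0$, part (ii) gives an equilibrium with $p_1\ne p_2$.

The next result concerns the finite system and arbitrary estimators.

**Theorem 2 (Limits of detection).** Let $\sigma_1=\sigma_2$, and let the rule be convergent and satisfy Assumption 1. Consider stationary dynamics on networks with error $\theta_n\to0$.

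(i) Every estimator based on one snapshot has $\limsup_n\mathbb E\{\operatorname{ov}\}\le u_{m-1}$.

(ii) Let $(m-1)|\lambda|\le1$. Every estimator based on a fixed number of snapshots of one trajectory, taken at arbitrary deterministic times, has $\mathbb E\{\operatorname{ov}\}\to0$.

(iii) Let $(m-1)|\lambda|\le1$, and consider the block network with $\theta_n=O(1/n)$. Suppose all solutions of (1) converge to a single equilibrium that is positive and linearly stable. Draw $o(n/\log n)$ snapshots independently from a stationary law that is invariant under permutations of the regular agents within each community. Then every estimator has $\mathbb E\{\operatorname{ov}\}\to0$.

### B. Community Detection Algorithm

The equilibria supplied by Theorem 1(ii) may be unstable. When $\lambda>0$, feedback that amplifies a difference between the communities tends to amplify a global majority even more. We prevent this by letting one opinion, $\star$, spread only through exchanges, which conserve its total share. The other opinions form a counter.

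In the description below, a rate is a linear form $\sum_b k_b\,r(b)$ with $k_b\ge0$, and constants are multiples of $\sum_b r(b)=1$. It means that an initiator meeting opinion $b$ makes the move with probability $k_b/R$, while its partner is unchanged. The number $R$ is large enough for the probabilities of all moves to sum to at most one. It only rescales time in (1), and we suppress it there.

---

**Algorithm 1** Gossip rule that separates the communities

**Opinions:** $S=\{0,1,\dots,q\}\cup\{\star\}$, where $q=m-2$.

**Parameters:** small $\beta,\zeta,\alpha,\eta>0$, chosen in this order.

Put $\rho=r(\star)$ if $\lambda>0$, and $\rho=1-r(\star)$ if $\lambda<0$.

1. **Counting.** Move $j\to j+1$ at rate $\alpha(\rho+\beta)$ for $0\le j<q$. Move $j\to0$ at rate $1-\rho+\beta$ for $0<j\le q$.
2. **Noise.** At rate $\eta\zeta$, redraw the opinion from a fixed positive distribution $p^\circ$ with $p^\circ(\star)=1/2$.
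3. **Exchange (only if $\lambda>0$).** An ordered pair with opinions $(q,\star)$ swaps them with probability $2\eta\alpha^{-q}/((1-\lambda)R)$.
4. **Conversion (only if $\lambda<0$).** Move $q\to\star$ at rate $\eta\alpha^{-q}(\rho+\beta)$, and $\star\to0$ at rate $\eta(1-\rho+\beta)$.

**Output:** $\hat{\mathcal C}(i,t)=+1$ if $x_i(t)=\star$, and $-1$ otherwise.

---

**Theorem 3 (Convergence of Algorithm 1).** Put $m'=m-1$ if $\lambda<0$, and $m'=m-2$ if $\lambda>0$. Let $0<u<u_{m'}$ and $\varepsilon=0$. There are parameters for Algorithm 1 and constants $\theta_0,c,C>0$, depending only on $m,\lambda,u$, with the following properties.

(i) The rule is convergent and satisfies Assumption 1.

(ii) Let $n$ be large and let the network have error at most $\theta\le\theta_0$. From every initial state there is a stopping time $\tau$ with
$$\mathbb E\{\tau\}\le Ce^{Cn\theta^2}\,n\log n$$
such that, with probability at least $1-e^{-cn}$, the output has overlap greater than $u$ throughout $[\tau,\tau+e^{cn}]$. Under every stationary law, the overlap exceeds $u$ with probability tending to one.

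(iii) Consider the block network with $O(\sqrt n)$ stubborn agents and any initial state. Let $T/(n\log n)\to\infty$ and $T\le e^{cn}$. For each regular agent, compute the fraction of the first $T$ steps spent at $\star$. Split the agents at the mean of these fractions, as in [1]. With probability tending to one, this recovers the labels of all regular agents up to a global sign.

The error $\theta$ allows a small fraction of stubborn agents with arbitrary opinions. The time bound is $O(n\log n)$ when $\theta=O(n^{-1/2})$, which covers the block network and dense SBMs. The stationary statement also covers SBMs whose degree is a large constant.

Theorems 2 and 3 together give the following answer to the Problem.

**Corollary 1.** Let $\varepsilon=0$ and $\theta_n\to0$, and consider convergent $m$-opinion rules satisfying Assumption 1. The supremum of the asymptotic overlap from one stationary snapshot equals $u_{m-1}$ if $\lambda<0$, and lies in $[u_{m-2},u_{m-1}]$ if $\lambda>0$. The least $m$ for which it is positive is $\lfloor1/|\lambda|\rfloor+2$ if $\lambda<0$. It is this number or the next if $\lambda>0$.

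## IV. NUMERICAL EXAMPLE

Let $w_d=2w_s$, so that $\lambda=-1/3$. Then $u_q$ solves $(1+u)(3-u)^q=(1-u)(3+u)^q$, and Corollary 1 gives the following values.

| Number of opinions | $\le4$ | 5 | 6 | 7 |
|---|---|---|---|---|
| Optimal accuracy | 0.500 | 0.898 | 0.959 | 0.982 |

For $w_s=2w_d$ the same values are upper bounds, and each is approached with one more opinion. The table is computed from the formula, not from simulation.

## V. CONCLUSION

For convergent gossip rules that forget initial opinions, $1/|\lambda|+O(1)$ opinions are necessary and sufficient to reveal two equal communities without stubborn agents. The best accuracy is given by an Ising recursion, exactly when $w_s<w_d$ and up to one opinion when $w_s>w_d$.

We have not closed that one-opinion gap. Our rules use small transition probabilities, so the constants in the time bound may be large. Nothing is claimed for rules whose mean-field dynamics oscillates. Since time-varying finite memories can outperform time-invariant ones [14], we do not expect the bounds to extend to them.

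## APPENDIX

We twice use the standard inequality
$$\mathbb P(E)\log\frac1{\mathbb P'(E)}\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P')+\log2, \tag{4}$$
valid for any event $E$ and probability measures $\mathbb P,\mathbb P'$.

### A. Proof of Theorem 1

(i) Since $|\lambda|<1$, the vectors $r_1,r_2$ have the same support. So $Q(r_1)$ and $Q(r_2)$ have the same transition graph. It contains the graph of some $Q^b$, and therefore has a state reachable from all states. Hence it has one closed class, which is the support of both $p_1$ and $p_2$.

Put $L=p_1/p_2$ on this class. Let $\ell_-$ and $\ell_+$ be the least and greatest values of $r_1/r_2$. Split the class into nonempty sets $A$ and $B$. In community $k$, the stationary flux from $A$ to $B$ equals the flux from $B$ to $A$; call it $\Phi_k>0$. Comparing the fluxes term by term, once in each direction, gives
$$\ell_-\min_AL\ \le\ \Phi_1/\Phi_2\ \le\ \ell_+\max_BL .$$
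Letting $A$ consist of the $j$ states with largest $L$, for each $j$, proves (3).

(ii) Number the opinions so that $L(1)\le\dots\le L(m)$. As $U$ ranges over linear forms with positive coefficients, $U(r_1)/U(r_2)$ ranges over $(\ell_-,\ell_+)$. Since (3) is strict, for each $a<m$ there are such forms $U_a,D_a$ with
$$\frac{U_a(r_1)/U_a(r_2)}{D_a(r_1)/D_a(r_2)}=\frac{L(a+1)}{L(a)}.$$
Scale $D_a$ so that $p_k(a)U_a(r_k)=p_k(a+1)D_a(r_k)$ for $k=2$. By the display, this also holds for $k=1$.

Let the initiator move $a\to a+1$ at rate $U_a$ and $a+1\to a$ at rate $D_a$. Every $Q^b$ is then irreducible, and $p_k$ satisfies detailed balance for $Q(r_k)$.

(iii) Put $D=d(p_1,p_2)$ and $x_b=\frac12\log(\mu_1(b)/\mu_2(b))$. Because $\sigma_1=\sigma_2$ and $\min L\le1\le\max L$, every ratio $\mu_1(b)/\mu_2(b)$ lies in $[\min L,\max L]$. So the $x_b$ lie in an interval of length $D/2$. By (1),
$$\frac{r_1(b)-r_2(b)}{r_1(b)+r_2(b)}=\lambda\tanh x_b,\qquad\text{so}\qquad\log\frac{r_1(b)}{r_2(b)}=2\operatorname{sgn}(\lambda)\Lambda(x_b).$$
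The derivative $\Lambda'$ is even and decreases in $|h|$. Among intervals of a given length, the increment of $\Lambda$ is therefore largest on the centered one. This gives $d(r_1,r_2)\le4\Lambda(D/4)$. By (3),
$$D\le(m-1)\operatorname{gap}(p_1,p_2)\le4(m-1)\Lambda(D/4),$$
and so $D/4\le h_{m-1}$.

For $A=\{L>1\}$, if nonempty, write $p_k(A)=(1+\tanh y_k)/2$. The odds ratio of $A$ is at most $e^D$, so $y_1-y_2\le D/2$. The same centering argument, applied to $\tanh$, gives
$$\mathrm{TV}(p_1,p_2)=\tfrac12(\tanh y_1-\tanh y_2)\le\tanh(D/4)\le u_{m-1}.$$

For sharpness, let $\varepsilon=0$ and $0<h<h_{m-1}$. Space $x_1,\dots,x_m$ equally from $-h$ to $h$. Put $p_1(a)=c_ae^{x_a}$ and $p_2(a)=c_ae^{-x_a}$, with normalized weights $c_a=c_{m+1-a}>0$. Then
$$\operatorname{gap}(p_1,p_2)=\frac{4h}{m-1}<4\Lambda(h)=d(r_1,r_2),$$
so (ii) applies. As the interior weights tend to zero, $\mathrm{TV}(p_1,p_2)\to\tanh h$. Now let $h\uparrow h_{m-1}$. ∎

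### B. Proof of Theorem 2

*Stationary profiles.* By (2), Doob's inequality, and Gronwall's lemma, $p(\lfloor ns\rfloor)-\varphi_s(p(0))\to0$ in probability for each $s$. Every weak limit $\nu$ of the stationary profile laws is therefore invariant under the flow. Since the rule is convergent,
$$\int\|F\|\,d\nu=\int\|F\circ\varphi_s\|\,d\nu\to0\qquad(s\to\infty).$$
So $\nu$ is supported on equilibria, and Theorem 1 gives
$$\limsup_n\mathbb E\{\mathrm{TV}(p_1,p_2)\}\le u_{m-1}. \tag{5}$$

*Estimators.* Group the regular agents by the sequence $\mathbf a$ of opinions they show in the snapshots. Let $n_{\mathbf a,k}$ count the members of group $\mathbf a$ in $\mathcal V_k$. Given the data and these counts, the shuffle makes the labels uniformly arranged within each group, independently across groups.

Hence $\sum_i\mathcal C(i)\hat{\mathcal C}(i)$ has conditional mean at most $\sum_{\mathbf a}|n_{\mathbf a,1}-n_{\mathbf a,2}|$ in absolute value. Its conditional variance is at most $4N$, by the variance formula for sampling without replacement. Thus
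$$\mathbb E\{\operatorname{ov}\}\le\frac1{2N}\sum_{\mathbf a}\mathbb E|n_{\mathbf a,1}-n_{\mathbf a,2}|+N^{-1/2}. \tag{6}$$
For one snapshot, (5) and (6) prove (i).

(ii) First consider a chain with generator $Q(r(s))$, for any measurable path of probability vectors $r(s)$. On each unit interval, some $b$ has $\int r(s)(b)\,ds\ge1/m$. By Assumption 1, one state is reachable from every state by at most $m-1$ transitions of $Q^b$. The probability of making just those transitions during the interval is at least a constant $\gamma>0$ depending only on the rule. Over time $H\in\mathbb N$, the propagator therefore contracts zero-sum vectors in $\ell^1$ by $(1-\gamma)^H$.

Let the snapshot times be $t_1<t_2<\cdots$. We show by induction that $(n_{\mathbf a,1}-n_{\mathbf a,2})/N\to0$ in probability. For one snapshot this is (5), since $u_{m-1}=0$.

Fix a group defined by the first $j$ snapshots. Let $f_k(t)$ be its opinion counts in $\mathcal V_k$, divided by $N$, and put $t'=\max(t_j,t_{j+1}-Hn)$. By (5) and stationarity, $\frac1n\sum_{t'\le t<t_{j+1}}\|r_1(t)-r_2(t)\|\to0$ in probability. So (2) and Gronwall's lemma give
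$$(f_1-f_2)(t_{j+1})=(f_1-f_2)(t')\,\Pi+o_{\mathbb P}(1),$$
where $\Pi$ is the propagator of $Q(r_1(\lfloor ns\rfloor))$ over this window.

If $t'=t_j$, then $(f_1-f_2)(t')$ tends to zero by induction. Otherwise its coordinate sum tends to zero by induction, and $\Pi$ contracts the remaining zero-sum part by $(1-\gamma)^H$. Letting $n\to\infty$ and then $H\to\infty$ completes the induction. Now apply (6).

(iii) By Theorem 1 the equilibrium has the form $p^*=(\pi,\pi)$. Linear stability and compactness give $H$ with $\|\varphi_H(p)-p^*\|\le\|p-p^*\|/2$ for all $p$. The smooth function $U(p)=\int_0^H\|\varphi_s(p)-p^*\|^2ds$ then satisfies $\nabla U\cdot F\le-\frac34\|p-p^*\|^2$. Its expected increment vanishes in stationarity, so (2) yields $\mathbb E\|p-p^*\|^2=O(1/n)$.

Given the labels and the profile, a snapshot is uniform on the configurations with that profile. By the method of types, these configurations have $\pi^{\otimes2N}$-probability at least
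$$(N+1)^{-2m}\exp\Big(-N\sum_k\mathrm{KL}(p_k\|\pi)\Big).$$
Since $\mathrm{KL}(p_k\|\pi)\le C\|p_k-\pi\|^2$, the law of one snapshot given the labels has relative entropy $O(\log n)$ with respect to $\pi^{\otimes2N}$.

The joint law of labels and data is thus within relative entropy $o(n)$ of a law under which they are independent. Under that law, Hoeffding's inequality for sampling without replacement bounds the probability of $\{\operatorname{ov}>\delta\}$ by $2e^{-c\delta^2n}$. Inequality (4) finishes the proof. ∎

### C. The Mean-Field Dynamics of Algorithm 1

A smooth vector field $G$ on a compact convex set has *property (L)* if there are a set $Z=\{z_0,z_+,z_-\}$ of three relatively interior points and a smooth function $V$ such that:

- $G$ and $\nabla V$ vanish on $Z$, and $\nabla V\cdot G\ge c\operatorname{dist}(\cdot,Z)^2$ everywhere;
- $V$ attains its maximum exactly at $z_+$ and $z_-$;
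- the Hessian of $V$ at $z_0$ has a positive eigenvalue.

If the set is forward invariant, LaSalle's principle shows that every solution converges to a point of $Z$.

**Lemma 1.** Property (L) persists under $C^1$-small smooth perturbations, with nearby points $Z$ and uniform constants.

*Proof.* Expanding the inequality at $z\in Z$ shows that $DG(z)$ is invertible. A perturbation $G'$ therefore has a zero $z'$ near each $z$. Take a diffeomorphism $\chi$ that sends each $z'$ to $z$, is $C^2$-close to the identity, and equals the identity near the boundary.

The push-forward $G''$ of $G'$ under $\chi$ is $C^1$-close to $G$ and vanishes on $Z$. So $\|G''-G\|\le o(1)\operatorname{dist}(\cdot,Z)$. Also $\|\nabla V\|\le C\operatorname{dist}(\cdot,Z)$. Hence $V$ works for $G''$, and $V\circ\chi$ works for $G'$. ∎

**Lemma 2.** Under the hypotheses of Theorem 3, the parameters can be chosen so that (1) has property (L), with $|p_1(\star)-p_2(\star)|>u$ at $z_\pm$.

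*Proof.* Fix $\beta$ so small that $\lambda'=|\lambda|/(1+2\beta)$ satisfies $u^*:=u_{m'}(\lambda')>u$.

*Step 1: slow and fast variables.* Put $\xi_k=p_k(\star)$, and let $y$ collect the $p_k(j)$ for $k=1,2$ and $1\le j\le q$. The values $\rho_k$ of $\rho$ in the two communities depend only on $\xi$. Equation (1) becomes
$$\dot\xi=\eta f(\xi,y),\qquad\dot y=yA(\xi)+b(\xi)+\eta g(\xi,y), \tag{7}$$
where $f$ and $g$ are affine in $y$. The matrix $A$ is a diagonal matrix with entries $-(1-\rho_k+\beta)$, plus $O(\alpha)$. For small $\alpha$, therefore, $vAv^T\le-\frac\beta2\|v\|^2$.

Let $y^0(\xi)=-bA^{-1}$ be the stationary state of the counters. The fraction of counters at $q$ is
$$\Big(\frac{\alpha(\rho_k+\beta)}{\alpha(\rho_k+\beta)+1-\rho_k+\beta}\Big)^q=\alpha^q\big(\omega_k^q+O(\alpha)\big),\qquad\omega_k=\frac{\rho_k+\beta}{1-\rho_k+\beta}.$$
As $\alpha\to0$, the reduced field $f(\xi,y^0(\xi))$ converges in $C^1([0,1]^2)$ to a field $G$. For $\lambda>0$,
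$$G_1=J+\zeta(\tfrac12-\xi_1),\quad G_2=-J+\zeta(\tfrac12-\xi_2),\quad J=\xi_2(1-\xi_1)\omega_1^q-\xi_1(1-\xi_2)\omega_2^q.$$
For $\lambda<0$,
$$G_k=(1-\rho_k+\beta)\big[(1-\xi_k)\omega_k^{q+1}-\xi_k\big]+\zeta(\tfrac12-\xi_k).$$
We verify (L) for $G$, using $x=\xi_1-\xi_2$ and $s=\xi_1+\xi_2-1$.

*Step 2: the case $\lambda>0$.* Here $\dot s=-\zeta s$ and $\dot x=\phi(x)+O(|s|)$, where $\phi(x)=2J|_{s=0}-\zeta x$. For $|x|<1$, substitution gives
$$2J|_{s=0}=(1-x^2)\sinh\big(2q\operatorname{artanh}(\lambda'x)-2\operatorname{artanh}x\big).$$
The function $J|_{s=0}$ is odd and is nonzero at $x=\pm1$. Its zeros are $0$ and $\pm u^*$, all simple, with positive slope at $0$. For small $\zeta$, the same is true of $\phi$, with zeros close to these.

Put $V=\int_0^x\phi-Bs^2$. For large $B$,
$$\nabla V\cdot G=\phi\,(\phi+O(|s|))+2B\zeta s^2\ge\tfrac12\phi^2+s^2,$$
and (L) follows.

*Step 3: the case $\lambda<0$.* By Lemma 1 it suffices to treat $\zeta=0$. Put $a_k=2\xi_k-1$, so that $a=(s+x,s-x)$. Let $P$ be the $2\times2$ matrix with diagonal entries $(1+\lambda)/2$ and off-diagonal entries $(1-\lambda)/2$. On $[-1,1]$ define
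$$\Theta(v)=\tanh\Big((q+1)\operatorname{artanh}\frac v{1+2\beta}\Big),$$
and extend $\Theta$ to an odd increasing diffeomorphism of $\mathbb R$. Then $G_k$ is a positive multiple of $\Theta(-(Pa)_k)-a_k$. Put
$$V=-\tfrac12a\cdot Pa-\sum_k\int_0^{a_k}\Theta^{-1}.$$
By the mean value theorem, $G_k$ is $\partial_kV$ times a factor bounded above and below by positive constants. So $\nabla V\cdot G\ge c\|\nabla V\|^2$.

At a zero of $G$, we have $2s=\Theta(|\lambda|x-s)-\Theta(|\lambda|x+s)$, which forces $s=0$. Then $x=\Theta(|\lambda|x)$, so $x\in\{0,\pm u^*\}$. The Hessian of $V$ at these points has eigenvalues
$$-1-\frac1{\Theta'(|\lambda|x)}\qquad\text{and}\qquad|\lambda|-\frac1{\Theta'(|\lambda|x)}.$$
The second is positive at $x=0$, since $(q+1)\lambda'>1$. It is negative at $\pm u^*$, since the Ising recursion has slope less than one at its nonzero fixed points.

All three critical points are thus nondegenerate, and $\|\nabla V\|\ge c\operatorname{dist}(\cdot,Z)$. The square is forward invariant, so every maximizer of $V$ lies in $Z$. By symmetry the maximizers are the two points with $x=\pm u^*$. This proves (L).

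*Step 4: the full system.* Fix $\zeta$, and then $\alpha$, so small that the reduced field has (L). Let $y^\eta(\xi)$ be the zero of the right side of the second equation in (7). That equation is affine in $y$, so $y^\eta$ is smooth and tends to $y^0$ in $C^1$ as $\eta\to0$.

By Lemma 1, $f(\xi,y^\eta(\xi))$ has (L), with some $V_\eta$ and $Z_\eta$ and with constants uniform in small $\eta$. Put $v=y-y^\eta(\xi)$ and $D=\operatorname{dist}(\xi,Z_\eta)$. Then
$$\dot\xi=\eta f(\xi,y^\eta(\xi))+O(\eta\|v\|),\qquad\dot v=vA+O\big(\eta(D+\|v\|)\big).$$
For $V=V_\eta(\xi)-\|v\|^2$ and small $\eta$,
$$\dot V\ge c\eta D^2+\beta\|v\|^2-C\eta\|v\|(D+\|v\|)\ge\tfrac c2\eta D^2+\tfrac\beta2\|v\|^2.$$
The points $(\xi,y^\eta(\xi))$ with $\xi\in Z_\eta$ are interior for small $\eta$, because the stationary counter law is positive. The conditions on the maximum and the Hessian are inherited from $V_\eta$ along $\{v=0\}$. Finally, $|x|$ at $z_\pm$ can be kept as close to $u^*$ as desired. ∎

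### D. Proof of Theorem 3

The noise move makes every $Q^b$ irreducible, so Lemma 2 proves (i). From now on the rule is fixed.

(ii) Normalize $V(z_0)=0$. Fix $\delta>0$ so small that the $\delta$-balls around $z_\pm$ have disjoint closures and $|p_1(\star)-p_2(\star)|>u$ on both. This difference is the overlap of the output. Choose $0<\ell'<\ell<\max V$ such that $\{V>\ell'\}$ lies in these balls, and let $\tau$ be the first time that $V>\ell$.

Put $X=p-z_0$ and $\varrho=C_0(\theta+n^{-1/2})$, and let $\Delta$ be the one-step increment of $V$. On $\{V\le\ell\}$ we have $\operatorname{dist}(p,Z)\ge c\|X\|$, and everywhere $\|\nabla V\|\le C\|X\|$. By (2) and Taylor's formula, if $C_0\ge1$ is large, then on $\mathcal D=\{V\le\ell,\ \|X\|\ge\varrho\}$,
$$\mathbb E\{\Delta\mid\text{past}\}\ge c_1\|X\|^2/n,\qquad|\Delta|\le C_1\|X\|/n.$$
We may also assume $|V|\le C_1\|X\|^2$ everywhere.

Let $g$ be increasing with $|g''|\le\gamma ng'$, where $\gamma>0$ is a small constant. Over one step $g'$ changes by a factor of at most two, so $g(V+\Delta)-g(V)\ge g'(V)(\Delta-\gamma n\Delta^2)$. Hence on $\mathcal D$,
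$$\mathbb E\{g(V+\Delta)-g(V)\mid\text{past}\}\ge\frac{c_1}{2n}\,g'(V)\|X\|^2. \tag{8}$$

*Leaving $\mathcal D$.* Take $g(V)=\operatorname{arsinh}(\gamma nV)$. Since $n\|X\|^2\ge1$ and $|V|\le C_1\|X\|^2$, the right side of (8) is at least $c/n$. The range of $g$ is $O(\log n)$. By optional stopping, the process leaves $\mathcal D$ within $Cn\log n$ expected steps.

*Avoiding a return.* Take $g(V)=-e^{-\gamma nV}$. By (8), $e^{-\gamma nV}$ is a supermartingale on $\mathcal D$. In the ball $\|X\|<\varrho$ we have $V\le C_1\varrho^2$. So from any state with
$$V\ge C_1\varrho^2+\frac1{\gamma n}, \tag{9}$$
the process reaches $\{V>\ell\}$ before the ball with probability at least $1-1/e$.

*Leaving the ball.* Let $\mathbf e=(\mathbf e_1,\mathbf e_2)$ be a unit tangent direction in which the Hessian of $V$ at $z_0$ is positive. Let $\nu_0$ be the probability that a meeting triggers the noise move. Start in the ball and run $\lceil sn\rceil$ steps of a modified process, in which agents of $\mathcal V_k$ redraw from $p^\circ+h\mathbf e_k$, with $h=M\varrho/(\nu_0s)$. The constants $s\in(0,1)$ and $M\ge1$ are chosen below.

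The modification adds $\nu_0h\mathbf e$ to the drift, up to $O(\theta)$. By Doob's inequality, with probability at least $1/2$ the martingale part of $X$ stays $O(n^{-1/2})$. Since $\|F(p)\|\le C\|X\|$, Gronwall's lemma then shows that at the end
$$X=M\varrho\,\mathbf e+O(sM\varrho+\varrho),$$
with constants independent of $s$ and $M$. Choose $s$ small, $M$ large, and then $\theta_0$ small. For large $n$, the tilt $h$ is then small, and the final state has $V\ge cM^2\varrho^2$. This implies (9), because $\varrho^2\ge1/n$.

The relative entropy of the modified path law with respect to the original is at most $Cnh^2\le C(1+n\theta^2)$. By (4), the original process also ends in (9) with probability at least $ce^{-Cn\theta^2}$.

These three estimates describe an attempt that lasts $O(n\log n)$ expected steps and succeeds with probability at least $ce^{-Cn\theta^2}$, from any state. Repeating attempts gives the bound on $\mathbb E\{\tau\}$.

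*Persistence.* Make $\theta_0$ so small that $C_1\varrho^2<\ell'$ for large $n$. An excursion below $\ell$ starts at $V\ge\ell-C/n$. It stays in $\mathcal D$ until it returns above $\ell$ or falls to $\ell'$. By the exponential supermartingale, the latter has probability at most $Ce^{-\gamma n(\ell-\ell')}$. A union bound over starting times shows that, with probability at least $1-e^{-cn}$, the profile stays within $\delta$ of one of $z_\pm$ throughout $[\tau,\tau+e^{cn}]$.

Decrease $\theta_0$ so that $\mathbb E\{\tau\}\le e^{cn/2}$ for large $n$. By Markov's inequality, the overlap at time $\lfloor e^{cn}\rfloor$ then exceeds $u$ with probability tending to one, uniformly in the initial state. This gives the claim for every stationary law.

(iii) Let $(\pi_1,\pi_2)\in\{z_+,z_-\}$ be the equilibrium near the profile at time $\tau$. Let $Q_k$ be the value of $Q(r_k)$ there. It is irreducible with stationary law $\pi_k$, so some function $g_k$ on $S$ solves $(Q_kg_k)(a)=\pi_k(\star)-\mathbb I_{[a=\star]}$.

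While the profile is within $\delta$ of this equilibrium, every regular agent $i\in\mathcal V_k$ of the block network satisfies
$$\mathbb E\{g_k(x_i(t+1))-g_k(x_i(t))\mid\text{past}\}=\tfrac1n\big(\pi_k(\star)-\mathbb I_{[x_i(t)=\star]}+O(\delta)+o(1)\big).$$
The associated martingale has bounded increments and conditional variances $O(1/n)$. By the Bernstein inequality for martingales [15], its absolute value exceeds $\delta T/n$ within $T$ steps with probability at most $2e^{-c\delta^2T/n}=o(1/n)$. Also $\tau/T\to0$ in probability, since $n\theta^2=O(1)$.

Sum over time and take a union bound over agents. With probability tending to one, every regular agent of $\mathcal V_k$ spends a fraction $\pi_k(\star)+O(\delta)$ of the first $T$ steps at $\star$. The implied constant depends only on the rule, and $|\pi_1(\star)-\pi_2(\star)|>u$. For $\delta$ chosen small enough at the outset, the mean of these fractions separates the two communities. ∎

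## REFERENCES

[1] Y. Xing, X. He, H. Fang, and K. H. Johansson, "Community detection for gossip dynamics with stubborn agents," arXiv:2003.14028, 2020.

[2] Y. Xing, X. He, H. Fang, and K. H. Johansson, "Community structure recovery and interaction probability estimation for gossip opinion dynamics," arXiv:2102.09683, 2021.

[3] Y. Xing and K. H. Johansson, "Almost exact recovery in gossip opinion dynamics over stochastic block models," arXiv:2312.02415, 2023.

[4] R. Lambiotte and M. Ausloos, "Coexistence of opposite opinions in a network with communities," *J. Stat. Mech.*, P08026, 2007.

[5] E. Cruciani, E. Natale, and G. Scornavacca, "Distributed community detection via metastability of the 2-choices dynamics," arXiv:1805.01406, 2018.

[6] N. Shimizu and T. Shiraga, "Phase transitions of best-of-two and best-of-three on stochastic block models," arXiv:1907.12212, 2019.

[7] L. Becchetti, A. Clementi, P. Manurangsi, E. Natale, F. Pasquale, P. Raghavendra, and L. Trevisan, "Average whenever you meet: Opportunistic protocols for community detection," arXiv:1703.05045, 2017.

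[8] F. Mallmann-Trenn, C. Musco, and C. Musco, "Eigenvector computation and community detection in asynchronous gossip models," arXiv:1804.08548, 2018.

[9] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, vol. 41, pp. 765–782, 1970.

[10] J. A. Owen and J. M. Horowitz, "Size limits sensitivity in all kinetic schemes," arXiv:2112.07777, 2021.

[11] G. Birkhoff, "Extensions of Jentzsch's theorem," *Trans. Amer. Math. Soc.*, vol. 85, pp. 219–227, 1957.

[12] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002, ch. 11.

[13] G. Schoenebeck and F.-Y. Yu, "Escaping saddle points in constant dimensional spaces: An agent-based modeling perspective," in *ACM Conf. Economics and Computation*, 2020.

[14] T. M. Cover, "Hypothesis testing with finite statistics," *Ann. Math. Statist.*, vol. 40, pp. 828–835, 1969.

[15] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, pp. 100–118, 1975.
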